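# THE PRICE OF CONTEXT OVERWRITING: IN-CONTEXT LINEAR REGRESSION BY IMPLICIT CHAIN-OF-THOUGHT WITHOUT A SCRATCHPAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped linear self-attention layer that keeps its weight estimate in the same rows as the covariates overwrites its own context. Anonymous (2026) showed that this form of implicit chain-of-thought (CoT) cannot follow gradient descent (GD), while explicit CoT can, and that $d$ scratchpad rows repair the defect. We ask whether the overwriting model can solve the regression by some other route, and how fast. It can. If it overwrites the labels at the same rate as the covariates, it converges to the exact least-squares solution from every initial estimate. Over all weight matrices, this construction has the best worst-case convergence factor at every depth $L\ge2$. At condition number $\kappa$, the squared factor is $(1+o(1))\kappa/(4L)$. On the same input, implicit CoT therefore needs about $\kappa/(4\epsilon^2)$ loops to reduce the error by a factor $\epsilon$, where explicit CoT needs $O(\kappa\log(1/\epsilon))$ steps. A partial scratchpad does not improve this order. For layers whose attention queries read only the current estimate and whose context stays bounded, the $1/L$ barrier holds for every linear encoding of width at most $2d$, and it disappears at width $2d+1$. We also prove a qualitative barrier for blocks with several layers and heads.

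## 1 INTRODUCTION

A transformer can carry out a multi-step computation by generating intermediate tokens (Wei et al., 2022) or by applying one block repeatedly to its hidden state (Saunshi et al., 2025). These mechanisms are called explicit and implicit CoT. In-context linear regression is a setting in which their costs can be compared exactly.

Anonymous (2026) made such a comparison for one linear self-attention layer. In their weight prediction task, an initial estimate $\beta_0$ occupies the same rows as the covariates, so looping the layer changes the covariates whenever it changes the estimate. They call this *context overwriting*. They prove that a layer which matches the first GD step misses the second, and they recover GD by giving the estimate $d$ rows of its own.

Their criterion of success is imitation of the teacher algorithm. This leaves open whether overwriting prevents the model from solving the regression, and what the scratchpad gains if it does not. In this paper, we drop the teacher and measure only the progress toward the least-squares solution. Table 1 summarizes the results.

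**Table 1:** Best squared convergence factor after $L$ steps, with $k$ scratchpad rows.

| CoT paradigm | Scratchpad | Models covered | Squared factor |
|---|---|---|---|
| Explicit | none | GD construction | geometric |
| Implicit | none, or $k<d/4-1$ blank rows | all weights | $\sim\kappa/(4L)$ |
| Implicit | any encoding, $k\le d-2$ | Markovian, bounded context | not $o(1/L)$ |
| Implicit | $k\ge d-1$ | GD construction | geometric |
| Implicit, $H$ heads in total | any encoding, $k+2<d/(2H+1)$ | convergent context | not geometric |

Our contributions are the following:

- We show that implicit CoT solves weight prediction without a scratchpad, using weights that have zero one-step teacher loss (Theorem 3.1). A parameter that this loss does not see decides between convergence, divergence and collapse (Proposition 3.2).
- We determine the exact minimax convergence factor over all weights, which may depend on the depth (Theorem 3.3). This gives an exponential separation in favor of explicit CoT at equal width.
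- We show that small scratchpads cannot improve this factor (Theorem 4.1). For Markovian layers, we locate the exact width at which the $1/L$ barrier ends (Theorem 4.2).
- We rule out geometric convergence for deeper blocks with few heads, a small scratchpad and a convergent context (Theorem 5.1).

Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 PRELIMINARIES

**In-context weight prediction.** The data are $X=[x_1,\dots,x_N]^\top\in\mathbb R^{N\times d}$ of rank $d$ and $y\in\mathbb R^N$. Write $S=X^\top X$. The target is $\beta^*=S^{-1}X^\top y$. The *standard encoding* of Anonymous (2026) is

$$Z_0=\begin{bmatrix}X^\top&\beta_0\\ y^\top&0\\ 0&1\end{bmatrix},$$

and the estimate is read from the first $d$ entries of the last column.

**Model.** The layer is $f_{\rm LSA}(Z)=Z+VZ\,\mathrm{Mask}(Z)^\top WZ$. Here $V$ is the value matrix, $W$ is the merged key-query matrix, and the mask zeroes every column after the $N$th. Implicit CoT iterates $Z_{t+1}=f_{\rm LSA}(Z_t)$. Let $G_t=Z_t\,\mathrm{Mask}(Z_t)^\top$ be the Gram matrix of the context. Then

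$$M_t=I+VG_tW,\qquad P_t=M_{t-1}\cdots M_0,\qquad Z_t=P_tZ_0,\qquad G_t=P_tG_0P_t^\top. \tag{1}$$

**Scratchpads.** Put $\ell(b)=(b;-1)$. A *linear encoding of width $D$* consists of injective matrices $E,F\in\mathbb R^{D\times(d+1)}$ and a left inverse $\bar R$ of $F$. We write $R$ for the first $d$ rows of $\bar R$ and $r^\top$ for its last row. The context tokens are $E(x_i;y_i)$, the last token is $F\ell(\beta_0)$, and the estimate is $\hat\beta_t=RP_tF\ell(\beta_0)$. The scratchpad size is $k=D-d-2$.

**Convergence factor.** As usual for an iterative solver, we measure the factor by which the initial error is reduced:

$$\rho_L(X,y)=\sup_{\beta_0\ne\beta^*}\frac{\|\hat\beta_L-\beta^*\|}{\|\beta_0-\beta^*\|},\qquad \mathcal R_L(\kappa)=\sup_{I\preceq S\preceq\kappa I,\ y}\rho_L(X,y).$$

The factor is infinite if the model, started at $\beta^*$, does not return $\beta^*$. The scale of $S$ is immaterial, since $V$ can absorb it. All matrix norms are operator norms.

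In the standard encoding, explicit CoT implements GD (Anonymous, 2026, Theorem 3.2). With step size $2/(\kappa+1)$, it attains $\mathcal R_L(\kappa)\le\left(\frac{\kappa-1}{\kappa+1}\right)^L\le e^{-2L/\kappa}$.

## 3 WEIGHT PREDICTION WITHOUT A SCRATCHPAD

### 3.1 Implicit CoT Converges

Consider the weights

$$V=\begin{bmatrix}\eta I_d&0&0\\0&\alpha\eta&0\\0&0&0\end{bmatrix},\qquad W=\begin{bmatrix}-I_d&0&0\\0&0&1\\0&0&0\end{bmatrix}. \tag{2}$$

For every $\alpha$, the first loop performs an exact GD step of size $\eta$. All these weights therefore have zero loss under the one-step objective of Anonymous (2026, Section 3.1). The parameter $\alpha$ is the rate at which the labels are overwritten, relative to the covariates.

Define polynomials by $p_0=1$ and $p_{t+1}(s)=p_t(s)\,(1-s\,p_t(s)^2)$.

**Theorem 3.1.** *For the weights (2) with $\alpha=1$, and for all $X,y,\beta_0$,*

$$\hat\beta_L-\beta^*=p_L(\eta S)(\beta_0-\beta^*).$$

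*If $0<\eta\lambda_{\max}(S)<2$, then $\rho_L\to0$. For almost every such $X$, $L\rho_L^2\to1/(2\eta\lambda_{\min}(S))$. If $0<\eta\lambda_{\max}(S)\le1$, then $\rho_L^2\le1/(1+2\eta\lambda_{\min}(S)L)$ for every $L$.*

The labels may be noisy, and the range of step sizes is the same as for GD. The next result shows why $\alpha=1$ is needed.

**Proposition 3.2.** *Let $0\le\alpha<2$, $0<\eta\lambda_{\max}(S)\le1/2$ and $\beta^*\ne0$. The weights (2) give $\|\hat\beta_L\|=\Theta(L^{(1-\alpha)/2})$.*

The estimate thus diverges for $\alpha<1$ and collapses to zero for $1<\alpha<2$. The choice $\alpha=0$ gives the weights of the explicit CoT construction, and looping them diverges like $\sqrt L$.

### 3.2 The Optimal Rate

The convergence in Theorem 3.1 is slow, but no other weights do better in the worst case. Define

$$m_L(\kappa)=\min_{\eta\in\mathbb R}\ \max_{1\le\lambda\le\kappa}|p_L(\eta\lambda)|.$$

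**Theorem 3.3.** *Let $d\ge5$ and $\kappa>1$. In the standard encoding, for every $L\ge2$,*

$$\min_{V,W\in\mathbb R^{(d+2)\times(d+2)}}\mathcal R_L(\kappa)=m_L(\kappa).$$

*Moreover, $L\,m_L(\kappa)^2\to\kappa/4$ as $L\to\infty$.*

The theorem assumes no symmetry, sparsity or norm bound on the weights. Its lower bound uses only noiseless data. For fixed $\kappa$ and $\epsilon\to0$, reducing the error by a factor $\epsilon$ takes $(1+o(1))\kappa/(4\epsilon^2)$ loops. Explicit CoT needs at most $\lceil(\kappa/2)\log(1/\epsilon)\rceil$ steps.

### 3.3 The Cost of Forgetting

By (1), the same matrix acts on every column. To forget $\beta_0$, the model must therefore shrink the covariates stored in the same rows. A gradient step is quadratic in the covariates, so it weakens as they shrink. A remaining fraction $p$ of the initial error decreases by only about $p^3$ in the next loop, which gives $p\asymp L^{-1/2}$.

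Forgetting is the source of the cost. To see this, take $V=\mathrm{diag}(\delta I_d,\eta,0)$ and replace the entry $1$ of $W$ by $\eta/\delta$. One loop then performs

$$X\leftarrow X-\delta XX^\top X,\qquad y\leftarrow y-\eta XX^\top y,\qquad \hat\beta\leftarrow\hat\beta+\eta X^\top y-\delta X^\top X\hat\beta.$$

For fixed $L$ and $\delta\to0$, the output tends to $\beta_0$ plus the $L$th GD iterate from zero. This layer computes the solution quickly but leaves $\beta_0$ in place.

## 4 ADDING A PARTIAL SCRATCHPAD

### 4.1 Arbitrary Weights

Call a coordinate $j\le d$ *shared* if one row holds both the $j$th covariate and $\beta_{0,j}$, this row is read as the $j$th output, and neither quantity enters another row. Formally, some vector $\bar e_j$ satisfies $Ee_j=Fe_j=R^\top e_j=\bar e_j$ and $E^\top\bar e_j=F^\top\bar e_j=e_j$.

**Theorem 4.1.** *If an encoding has more than $4(k+1)$ shared coordinates, then $\mathcal R_L(\kappa)\ge m_L(\kappa)$ for all $V,W$, all $L\ge2$ and all $\kappa>1$.*

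Appending fewer than $d/4-1$ blank rows therefore does not even improve the constant. Neither does moving fewer than $(d-4)/5$ coordinates of the estimate into their own rows.

### 4.2 Arbitrary Encodings

Call the weights *Markovian* if $W=WF\bar R$ and $r^\top V=0$. This means that attention queries are formed from the estimate and the indicator only, and that the indicator is never written. Keys and values may read every row. The weights (2) are Markovian, as are all the weight prediction constructions of Anonymous (2026).

**Theorem 4.2.** *Let $d\ge3$. Fix any linear encoding of width $D\le2d$ and any Markovian weights. For almost every $(X,\beta)$, the instance $y=X\beta$ satisfies*

$$\limsup_{L\to\infty}\ L\,\rho_L^2\,(1+\|G_L\|)>0.$$

*In particular, $\rho_L^2$ is not $o(1/L)$ if the context stays bounded.*

The exponent is attained at width $d+2$ by Theorem 3.1. The width cannot be increased either, as one sees by merging the label and indicator rows in the scratchpad construction of Anonymous (2026). Use context tokens $(x_i;y_i;0)$, the last token $(0;1;\beta_0)$, and

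$$W(x;a;b)=(-b;a;0),\qquad V(x;a;b)=(0;0;\eta x).$$

These weights are Markovian and have width $2d+1$. The first $d+1$ rows never change, and the last token follows GD. Thus $d-2$ scratchpad rows give the same polynomial order as none, and one more row gives geometric convergence.

## 5 ADDING LAYERS AND HEADS

We now loop a block of several layers, each of the form $Z\mapsto Z+\sum_hV_hZ\,\mathrm{Mask}(Z)^\top W_hZ$. Let $H$ be the total number of heads in the block.

**Theorem 5.1.** *Fix a linear encoding with $(2H+1)(D-d)<d$, and any weights. For almost every $(X,y)$, if $G_L$ converges, then*

$$\limsup_{L\to\infty}\ \|\partial\hat\beta_L/\partial\beta_0\|^{1/L}\ge1.$$

*In particular, the estimates cannot converge geometrically, for every $\beta_0$, to a limit that is independent of $\beta_0$.*

This statement applies to the absolute error. It also covers models that move away from a correct initial estimate and return to it only in the limit.

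## 6 CONCLUSION AND LIMITATION

Context overwriting does not prevent implicit CoT from solving weight prediction. It slows convergence from geometric to polynomial, with optimal squared factor asymptotic to $\kappa/(4L)$. For Markovian layers with bounded context, only an essentially full scratchpad restores the speed.

Our lower bounds concern the correction of an arbitrary initial estimate. Section 3.3 shows that the situation is different if $\beta_0=0$ is promised. Theorems 3.3, 4.1 and 4.2 use the relative error, while Theorem 5.1 covers the absolute error but gives no rate. We do not know whether the Markovian hypothesis can be removed from Theorem 4.2, or whether the constant $2H+1$ is sharp. We do not analyze training, normalization, feed-forward blocks or softmax attention.

## A RELATED WORKS

**Chain-of-thought and looping.** Huang et al. (2025) analyze explicit CoT for weight prediction with separate rows for the estimate. Saunshi et al. (2025) and Anonymous (2026) simulate explicit CoT by looped models with additional width. Theorem 3.3 shows that withholding this width can cost exponentially many steps. Zhang (2026) separates CoT from loops with a compressed state under a complexity assumption. Our separation is unconditional and keeps all the context tokens, but it concerns one specific architecture.

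Lam (2026) and Labovich (2026) observe that a contracting loop without input injection loses its dependence on the input. Labovich also notes that marginal fixed points attract slowly. These observations do not determine a rate or a width threshold. Indeed, the scratchpad construction has no input injection and converges geometrically.

**In-context learning and algorithm simulation.** The context update in (2) is the GD++ update of von Oswald et al. (2023), with constant coefficients. For query prediction, Vladymyrov et al. (2024) and Lutz et al. (2025) show that layer-dependent coefficients reach accuracy $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ layers. Transforming the right-hand side together with the matrix is also a known device in numerical least squares (Mohr & Popa, 2008). Theorem 3.1 applies these ideas to the shared-row encoding, and our main contribution lies in the lower bounds.

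The closest lower bounds we know are those of Gatmiry et al. (2024) for query prediction at constant accuracy. They require depth $\Omega(\log\kappa)$ for unrestricted weights, and $\Omega(\sqrt\kappa)$ for a restricted class that keeps the covariates fixed. Theorem 3.3 treats unrestricted tied weights in weight prediction, and it gives the exact value at each depth.

The Hankel rank step in Lemma C.1 is standard in realization theory (Ho & Kalman, 1966). The cone argument in Appendix D is a form of the dichotomy of Perron (1929).

## B CONVERGENCE WITHOUT A SCRATCHPAD

Under the weights (2), the indicator row is constant and the label entry of the last token is never read. Let $(X_t,y_t)$ be the context after $t$ loops. Equation (1) becomes

$$X_{t+1}=X_t-\eta X_tX_t^\top X_t,\qquad y_{t+1}=y_t-\alpha\eta X_tX_t^\top y_t,\qquad \hat\beta_{t+1}=\hat\beta_t-\eta X_t^\top(X_t\hat\beta_t-y_t).$$

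By induction, $X_t=Xp_t(\eta S)$.

*Proof of Theorem 3.1.* Write $y=X\beta^*+y_\perp$ with $X^\top y_\perp=0$. Then $X_t^\top y_\perp=0$ for all $t$. For $\alpha=1$, induction gives $y_t=X_t\beta^*+y_\perp$. Hence

$$\hat\beta_{t+1}-\beta^*=\big(I-\eta S\,p_t(\eta S)^2\big)(\hat\beta_t-\beta^*),$$

which proves the identity. It follows that $\rho_L=\max_\lambda|p_L(\eta\lambda)|$, where $\lambda$ ranges over the eigenvalues of $S$. The three remaining claims follow from parts (c), (d) and (a) of Lemma E.1, respectively. ∎

*Proof of Proposition 3.2.* Fix a unit eigenvector of $S$ with eigenvalue $\lambda$. Let $b_t$ and $b^*$ be the components of $\hat\beta_t$ and $\beta^*$ along it. Put $s=\eta\lambda$, $p_t=p_t(s)$, $s_t=sp_t^2$ and $q_t=\prod_{j<t}(1-\alpha s_j)$.

The corresponding component of $X^\top y_t$ is $q_t\lambda b^*$, so $b_{t+1}=(1-s_t)b_t+sp_tq_tb^*$. Dividing by $p_{t+1}$ and summing gives

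$$b_L=p_L\Big(b_0+sb^*\sum_{t<L}\frac{q_t}{1-s_t}\Big).$$

We have $0<s_t\le1/2$, and $s_t\sim1/(2t)$ by Lemma E.1(d). Thus $p_t=\Theta(t^{-1/2})$. Since $\sum_t s_t^2<\infty$, the ratio $q_t/p_t^\alpha$ has a positive limit, so the sum above is $\Theta(L^{1-\alpha/2})$. Components with $b^*\ne0$ therefore have size $\Theta(L^{(1-\alpha)/2})$, and the others are $O(L^{-1/2})$. ∎

## C LOWER BOUNDS FOR ONE LAYER

Throughout this appendix the data are noiseless, with $y=X\beta$. We write

$$\Lambda=[\,I_d\ \ \beta\,],\qquad \ell=\ell(\beta),\qquad C=E\Lambda^\top,\qquad u=F\ell.$$

Thus $\ker\Lambda=\mathbb R\ell$ and $G_0=CSC^\top$, and $u$ is the token holding the correct answer. Each $P_t$ is a polynomial in $(S,\beta)$. A polynomial identity valid on a set of instances of positive measure therefore holds for all $\beta$ and all symmetric $S$, including singular and indefinite ones. We write $O(S^j)$ for terms of degree at least $j$ in $S$.

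### C.1 Arbitrary Weights

*Proof of Theorem 4.1.* Since $m_L(\kappa)\le1$, we may assume $\mathcal R_L(\kappa)<1$. Then $RP_Lu=\beta$ on an open set of instances, and hence identically.

**Step 1: choosing a direction.** For $\xi\in\mathbb R^d$ supported on the shared coordinates, put $\bar\xi=E(\xi;0)=F(\xi;0)=R^\top\xi$. Then $E^\top\bar\xi=F^\top\bar\xi=(\xi;0)$. Both $\operatorname{Im}E$ and $\operatorname{Im}F$ have codimension $k+1$, so we can choose a unit vector $\xi$ such that

$$W\bar\xi,\ V\bar\xi,\ V^\top\bar\xi\in\operatorname{Im}E,\qquad W^\top\bar\xi\in\operatorname{Im}F. \tag{3}$$

We will show that $\bar\xi$ is a left and right eigenvector of both weight matrices. We use that $E^\top$ is injective on $\operatorname{Im}E$ and that $F^\top$ is injective on $\operatorname{Im}F$.

First, $RVE\ne0$. Otherwise $E^\top V^\top\bar\xi=0$, and so $V^\top\bar\xi=0$ by (3). Then $\xi^\top\hat\beta_L=\xi^\top\beta_0$ for every $\beta_0$, which gives $\rho_L\ge1$.

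**Step 2: terms of degree one.** The degree-one part of $RP_Lu=\beta$ is $L\,RVG_0Wu=0$. Substitute $S=xx^\top$ and put $g=E(x;\beta^\top x)$. This gives

$$(RVg)\,(g^\top Wu)=0$$

as a polynomial identity in $(x,\beta)$. The first factor is a nonzero polynomial because $RVE\ne0$, so the second factor vanishes identically. By Lemma E.2, $E^\top WF=\theta I$ for some $\theta$.

It follows that $G_0Wu=0$. It also follows that $E^\top W\bar\xi=\theta E^\top\bar\xi$ and $F^\top W^\top\bar\xi=\theta F^\top\bar\xi$. By (3),

$$W\bar\xi=W^\top\bar\xi=\theta\bar\xi.$$

If $\theta=0$, then $P_L\bar\xi=\bar\xi$. The start $\beta_0=\beta+\xi$ then gives $\hat\beta_L=\beta+\xi$ and $\rho_L\ge1$. Hence $\theta\ne0$.

**Step 3: terms of degree two.** From (1),

$$G_t=G_0+t\,(VG_0WG_0+G_0W^\top G_0V^\top)+O(S^3).$$

Since $G_0Wu=0$, we have $P_tu=u+O(S^2)$. Summing the increments $VG_tWP_tu$ gives

$$P_Lu=u+\binom L2VG_0W^\top G_0V^\top Wu+O(S^3).$$

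As $L\ge2$, the same substitution yields

$$(RVg)\,(g^\top Wg)\,(g^\top V^\top Wu)=0.$$

The middle factor equals $\theta$ at $(x,\beta)=(\xi,0)$, so the last factor vanishes identically. By Lemma E.2, $E^\top V^\top WF=\theta vI$ for some $v$.

Applying this matrix to $(\xi;0)$ gives $E^\top V^\top\bar\xi=vE^\top\bar\xi$, so $V^\top\bar\xi=v\bar\xi$. Next write $V\bar\xi=Ea$, as (3) allows. Then

$$\theta a=F^\top W^\top Ea=F^\top W^\top VE(\xi;0)=\theta v\,(\xi;0).$$

Hence $V\bar\xi=v\bar\xi$ as well.

**Step 4: a hard instance.** Put $\eta=-\theta v$ and fix $\lambda\in[1,\kappa]$. Take any admissible instance with $S\xi=\lambda\xi$ and $\beta\perp\xi$. Then $G_0\bar\xi=\lambda\bar\xi$.

If $G_t\bar\xi=\lambda_t\bar\xi$, then $M_t\bar\xi=M_t^\top\bar\xi=(1-\eta\lambda_t)\bar\xi$. Consequently $G_{t+1}\bar\xi=\lambda_t(1-\eta\lambda_t)^2\bar\xi$. By induction, $P_L\bar\xi=p_L(\eta\lambda)\bar\xi$.

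The start $\beta_0=\beta+\xi$ therefore gives $\hat\beta_L-\beta=p_L(\eta\lambda)\xi$. Maximizing over $\lambda$ proves the theorem. ∎

*Proof of Theorem 3.3.* The standard encoding has $k=0$ and $d>4$ shared coordinates. Theorem 4.1 gives the lower bound, and the identity in Theorem 3.1 attains it. By Lemma E.1(a) and (e), the minimum defining $m_L$ is attained at some $\eta_L\in(0,2/\kappa)$. It remains to prove the limit.

For the upper bound, take $\eta=(2-\delta)/\kappa$ with $0<\delta<1$. Lemma E.1(c) gives $p_L(\eta\lambda)^2\le1/(2\eta(L-n))$ on $[1,\kappa]$. Letting $\delta\to0$ shows that $\limsup Lm_L^2\le\kappa/4$.

For the lower bound, consider any subsequence along which $\eta_L\to\eta_*\in[0,2/\kappa]$.

- If $\eta_*=0$, Lemma E.1(b) gives $Lm_L^2\ge L/(1+4L\eta_L)\to\infty$.
- If $\eta_*>0$, choose $s\in(\eta_*,\kappa\eta_*)$ outside the exceptional set of Lemma E.1(d). Eventually $s\in[\eta_L,\kappa\eta_L]$, so $Lm_L^2\ge Lp_L(s)^2\to1/(2s)$. Letting $s\downarrow\eta_*$ gives $\liminf Lm_L^2\ge1/(2\eta_*)\ge\kappa/4$. ∎

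### C.2 Arbitrary Encodings

For Markovian weights, put $J=(WF)^\top$, so that $W=J^\top\bar R$. Let $C_t=P_tC$ and $K_t=C_t^\top WC_t$, and write $K=K_0$. By (1),

$$G_t=C_tSC_t^\top,\qquad C_{t+1}=C_t+VC_tSK_t. \tag{4}$$

We first show that convergence forces the keys $JC_t$ to follow a closed recursion. In particular, they remain linear combinations of the original examples.

**Lemma C.1.** *In the setting of Theorem 4.2, suppose that $\rho_L\to0$ on a set $\Omega$ of pairs $(X,\beta)$ of positive measure. Then there are scalars $\theta\ne0$ and $v$ such that $JE=\theta I$ and, for all instances and all $t$,*

$$JC_{t+1}=JC_t\,(I+vSK_t).$$

*Proof.* **Step 1: a correct answer is never changed.** There is an $L_0$ such that, on a set of positive measure, $\rho_L<\infty$ for all $L\ge L_0$. Hence $RP_Lu=\beta$ identically for $L\ge L_0$.

We have $P_{t+1}-P_t=VP_tG_0P_t^\top WP_t$. By induction on the degree, each homogeneous part of $P_t$ in $S$ is therefore a polynomial in $t$. So the identity $RP_tu=\beta$ extends to all $t\ge0$.

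Since $r^\top V=0$, it follows that $\bar RP_tu=\ell$ and $WP_tu=J^\top\ell$. The equation $R(P_{t+1}-P_t)u=0$ now reads

$$RVC_t\,S\,C_t^\top J^\top\ell=0\qquad\text{for all }t,\ S,\ \beta. \tag{5}$$

Consider the countably many polynomial maps $\beta\mapsto K$ and $\beta\mapsto\ell^\top JV^jC$, for $j\ge0$. Fix a point of $\Omega$ at which only the identically zero ones vanish. We keep its $\beta$ fixed and let $S$ vary.

**Step 2: the case $K=0$.** Here $C_t=C$ and $K_t=0$ on all instances. Since the estimate must move, $RVC\ne0$. Equation (5) with $S=\zeta\zeta^\top$ then gives $\ell^\top JC=0$. By the choice of $\beta$ this holds identically, so $JE=\theta I$ by Lemma E.2.

If $\theta=0$, then $G_tW=CS(JC)^\top\bar R=0$ and the estimate never moves. So $\theta\ne0$, and the lemma holds with $v=0$. From now on, assume $K\ne0$.

**Step 3: $\ell^\top JV^jC=0$ for every $j$.** Suppose not, and let $c$ be the least index with $w^\top:=\ell^\top JV^cC\ne0$. By (4), we can write $C_t=\sum_{j\le t}V^jCB_{j,t}$, where $B_{0,t}=I$ and $B_{j,t+1}=B_{j,t}+B_{j-1,t}SK_t$. Thus

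$$B_{j,t}=\binom tj(SK)^j+O(S^{j+1}).$$

For each nonzero $\chi\in\mathbb R^d$, there is a least $a=a(\chi)\ge0$ with $b^\top:=\chi^\top RV^{a+1}C\ne0$. Otherwise $\chi^\top\hat\beta_t$ would never change, contrary to $\rho_t\to0$. Multiply (5) by $\chi^\top$, take $t\ge\max(a,c)$, and extract the part of degree $a+c+1$:

$$b^\top(SK)^a\,S\,(K^\top S)^c\,w=0\qquad\text{for all symmetric }S. \tag{6}$$

With $S=\zeta\zeta^\top$, this says $(b^\top\zeta)(\zeta^\top K\zeta)^{a+c}(\zeta^\top w)=0$ for all $\zeta$. Hence $a+c\ge1$ and $K$ is skew-symmetric.

Next take $S=\zeta_1\zeta_2^\top+\zeta_2\zeta_1^\top$ and put $\omega=\zeta_1^\top K\zeta_2$. Then $SK\zeta_1=-\omega\zeta_1$ and $SK\zeta_2=\omega\zeta_2$, so (6) becomes

$$\omega^{a+c}\ \zeta_1^\top\big[(-1)^{a+c}\,bw^\top+wb^\top\big]\zeta_2=0.$$

Since $K\ne0$, the bracket vanishes. Therefore, for every $\chi\ne0$, the vector $b$ is parallel to $w$ and $a(\chi)+c$ is odd.

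The subspaces $\mathcal X_j=\{\chi:\chi^\top RV^{i+1}C=0\text{ for all }i<j\}$ decrease from $\mathbb R^d$ to $\{0\}$. The drop $\dim\mathcal X_j-\dim\mathcal X_{j+1}$ is the rank of $\chi\mapsto\chi^\top RV^{j+1}C$ on $\mathcal X_j$. We have just shown that this rank is at most one, and that it is zero when $j+c$ is even. Hence some $\chi$ has $a=a(\chi)\ge2d-2$.

Let $\mathcal K_j$ be the column span of $[C,VC,\dots,V^jC]$. The functional $\chi^\top RV$ vanishes on $\mathcal K_{a-1}$ but not on $\mathcal K_a$. Once two consecutive spaces $\mathcal K_j$ coincide, all later ones do, so $\mathcal K_0\subsetneq\dots\subsetneq\mathcal K_a$. As $C$ has rank $d$, we obtain $D\ge d+a\ge3d-2>2d$. This is a contradiction.

**Step 4: a rank bound.** By the choice of $\beta$, Step 3 holds identically. Lemma E.2 gives $JV^jE=\theta_jI_{d+1}$ for all $j$. Moreover $\theta_0\ne0$, because $K=(JC)^\top\bar RC\ne0$. The matrix

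$$\begin{bmatrix}J\\JV\end{bmatrix}\begin{bmatrix}E&V^jE\end{bmatrix}=\begin{bmatrix}\theta_0&\theta_j\\\theta_1&\theta_{j+1}\end{bmatrix}\otimes I_{d+1}$$

has rank at most $D<2d+2$, so its $2\times2$ factor is singular. Thus $\theta_{j+1}=v\theta_j$ with $v=\theta_1/\theta_0$.

This says that $JV=vJ$ on the columns of every $V^jE$, and hence on the columns of $C_t$. Multiplying the recursion in (4) by $J$ finishes the proof. ∎

*Proof of Theorem 4.2.* The conclusion is immediate on instances where $\rho_L\not\to0$. We may therefore assume the hypothesis of Lemma C.1.

**Step 1: keys and queries.** Define

$$Y_t=\theta\,(I+vSK_0)\cdots(I+vSK_{t-1})\,S^{1/2},\qquad \Pi=\Lambda\bar R,\qquad Q_t=\Pi C_tS^{1/2}.$$

Lemma C.1 gives $JC_tS^{1/2}=\Lambda^\top Y_t$. Consequently $S^{1/2}K_tS^{1/2}=Y_t^\top Q_t$, and

$$Y_{t+1}=Y_t+vY_tY_t^\top Q_t,\qquad \|Y_t\|^2\le\|J\|^2\|G_t\|. \tag{7}$$

Each $\det(I+vSK_t)$ is a polynomial in $(X,\beta)$ that equals one at $X=0$. So for almost every instance, $\sigma_t:=\sigma_{\min}(Y_t)$ is positive for all $t$.

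**Step 2: the queries decay with the error.** We have $G_tW=C_tS^{1/2}Y_t^\top\Pi$, and hence $\Pi M_t=(I+\Pi VC_tS^{1/2}Y_t^\top)\Pi$. Therefore $\Pi P_t=A_t\Pi$ for some $d\times d$ matrix $A_t$.

Since $r^\top V=0$, the matrix $\Pi$ maps the last token at time $t$ to $\hat\beta_t-\beta$. It follows that $\rho_t=\|A_t\|$. The same identity gives $Q_t=A_tQ_0$, so

$$\|Q_t\|\le\|Q_0\|\,\rho_t. \tag{8}$$

**Step 3: one key direction decays too.** The row spaces of $J$ and $\bar R$ each have dimension $d+1$. As $D\le2d$, they meet in dimension at least two. Fix a plane $\mathcal P\subset\mathbb R^{d+1}$, independent of the instance, such that each $\phi\in\mathcal P$ satisfies $\phi^\top J=\psi^\top\bar R$ for some $\psi$. This $\psi$ depends linearly on $\phi$.

For almost every $\beta$, we have $\ell\notin\mathcal P$. Choose a nonzero $\phi\in\mathcal P$ with $\psi^\top\ell=0$. Then $\Lambda\phi\ne0$, and $\psi=\Lambda^\top\psi_1$ for some $\psi_1$. Multiplying $\phi^\top J=\psi_1^\top\Pi$ by $C_tS^{1/2}$ gives $(\Lambda\phi)^\top Y_t=\psi_1^\top Q_t$. By (8),

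$$\sigma_t\le c_1\rho_t, \tag{9}$$

where $c_1$ does not depend on $t$.

**Step 4: the keys cannot decay quickly.** Put $\epsilon_t=\rho_t^2(1+\|G_t\|)$. Apply Lemma E.3 to (7), and use (8) and (9):

$$\sigma_{t+1}\ge\sigma_t\big(1-v^2\|Q_t\|^2\|Y_t\|^2-|v|\,\|Q_t\|\,\sigma_t\big)\ge\sigma_t(1-c_2\epsilon_t),$$

where $c_2$ does not depend on $t$.

Suppose that $t\epsilon_t\to0$. Then $c_2\epsilon_t\le1/(4t)$ for large $t$, and so $\sigma_t\ge c_3t^{-1/4}$ for some $c_3>0$. But (9) gives $\sigma_t=o(t^{-1/2})$. This contradiction proves the theorem. ∎

## D LOWER BOUND FOR SEVERAL LAYERS AND HEADS

*Proof of Theorem 5.1.* One pass through the block multiplies all columns by a matrix $M_t=\mathcal M(G_t)$. The map $\mathcal M$ is polynomial, and $\mathcal M(0)=I$. Define $P_t$ as in (1).

The rank of the Gram matrix cannot increase from layer to layer, and $\operatorname{rank}(AB-I)\le\operatorname{rank}(A-I)+\operatorname{rank}(B-I)$. Hence

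$$\operatorname{rank}(\mathcal M(G)-I)\le H\operatorname{rank}G. \tag{10}$$

Each $\det M_t$ is a polynomial in the data that equals one at zero. So for almost every $(X,y)$, all $M_t$ are invertible. Fix such an instance with $G_t\to G_\infty$, and put $M=\mathcal M(G_\infty)$.

Let $F_0$ consist of the first $d$ columns of $F$, so that $\partial\hat\beta_t/\partial\beta_0=RP_tF_0$. Suppose, for contradiction, that $\|RP_tF_0\|=O(q^t)$ for some $q<1$.

**Step 1: a dichotomy.** Split $\mathbb R^D=\mathcal E_s\oplus\mathcal E_u$ according to whether the eigenvalues of $M$ have modulus below one or at least one. Choose $q<\gamma_-<\gamma_+<1$ with $\gamma_-$ above the spectral radius of $M$ on $\mathcal E_s$. Take adapted norms on the two spaces, and set $|z|=\max(|z_s|,|z_u|)$. Since $M_t\to M$, there is a $t_0$ such that for $t\ge t_0$,

$$|(M_tz)_s|\le\gamma_-|z|\ \text{ for all }z,\qquad |(M_tz)_u|\ge\gamma_+|z|\ \text{ if }|z_u|>|z_s|.$$

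After time $t_0$, the open cone $\{|z_u|>|z_s|\}$ is therefore forward invariant. An orbit that enters it is bounded below by a positive multiple of $\gamma_+^t$. An orbit that never enters it is $O(\gamma_-^t)$. Let $\mathcal U$ be the subspace $\{z:|P_tz|=O(\gamma_-^t)\}$, and put $n=\dim\mathcal U$.

**Step 2: an upper bound on $n$.** We have $P_{t_0}\mathcal U\cap\mathcal E_u=\{0\}$, so $n\le\dim\mathcal E_s\le\operatorname{rank}(M-I)$.

Since $P_t\to0$ on $\mathcal U$, the matrix $P_tG_0^{1/2}$ is within $o(1)$ of a matrix of rank at most $D-n$. Hence $\operatorname{rank}G_\infty\le D-n$. By (10), $n\le H(D-n)$.

**Step 3: a lower bound on $n$.** Let $\mathcal T$ be a complement of $\mathcal U\cap\operatorname{Im}F_0$ in $\operatorname{Im}F_0$. Then $\dim\mathcal T\ge d-n$. By compactness, the orbits of all unit vectors of $\mathcal T$ have entered the cone by a common time. Thus there is a $c>0$ with $|P_tz|\ge c\gamma_+^t|z|$ for all $z\in\mathcal T$ and all $t$.

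Suppose that $\dim\mathcal T>D-d$. Then for each $t$, some nonzero $z\in\mathcal T$ has $P_tz\in\operatorname{Im}F_0$. Since $F_0R$ is the identity on $\operatorname{Im}F_0$, we get $|P_tz|=|F_0RP_tz|=O(q^t)|z|$. This is impossible for large $t$. Hence $n\ge2d-D$.

The two bounds give $(H+1)(2d-D)\le HD$. This is equivalent to $d\le(2H+1)(D-d)$, contrary to the hypothesis. ∎

## E SUPPLEMENTARY LEMMAS

The first lemma collects the usual estimates near a parabolic fixed point.

**Lemma E.1.** *The polynomials $p_t$ have the following properties.*

*(a) $p_t(s)^2\le1/(1+2ts)$ for $0\le s\le1$.*

*(b) $p_t(s)^2\ge1/(1+4ts)$ for $0<s\le1/4$.*

*(c) For each $\delta\in(0,1)$ there is an $n$ such that $s\,p_t(s)^2\le1/(2(t-n))$ for all $s\in[0,2-\delta]$ and $t>n$.*

*(d) $t\,s\,p_t(s)^2\to1/2$ for all $s\in(0,1)$, and for all but countably many $s\in(0,2)$.*

*(e) $|p_t(s)|\ge1$ if $s\le0$ or $s\ge2$.*

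*Proof.* The numbers $s_t=s\,p_t(s)^2$ form the orbit of $s$ under $h(s)=s(1-s)^2$, and $p_t(s)=\prod_{j<t}(1-s_j)$. On $(0,1)$ we have $0<h(s)<s$ and

$$\frac1{h(s)}-\frac1s=\frac{2-s}{(1-s)^2}.$$

The right side is at least $2$, is at most $4$ on $(0,1/4]$, and tends to $2$ as $s\to0$. Summing along the orbit proves (a), (b) and the first part of (d). The endpoints in (a) are immediate.

On $[1,2-\delta]$ we have $0\le h(s)\le(1-\delta)^2s$, so the orbit reaches $[0,1]$ within a bounded number $n$ of steps. This proves (c). It also proves (d) unless the orbit hits $1$, which happens for only countably many $s$.

Finally, both half-lines in (e) are invariant under $h$, and $|1-s|\ge1$ on them. ∎

**Lemma E.2.** *If $\Theta\in\mathbb R^{(d+1)\times(d+1)}$ satisfies $[\,I_d\ \ \beta\,]\,\Theta\,\ell(\beta)=0$ for all $\beta$, then $\Theta$ is a multiple of the identity.*

*Proof.* The kernel of $[\,I_d\ \ \beta\,]$ is $\mathbb R\ell(\beta)$. So every vector with a nonzero last coordinate is an eigenvector of $\Theta$. Finitely many proper eigenspaces cannot cover an open set. ∎

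**Lemma E.3.** *Let $Y,Q$ be square matrices, and put $\sigma=\sigma_{\min}(Y)$. Then*

$$\sigma_{\min}(Y+YY^\top Q)\ge\sigma\big(1-\|Q\|^2\|Y\|^2-\|Q\|\sigma\big).$$

*Proof.* Put $\tau=\|Q\|\|Y\|$. We may assume $\tau\le1$, since otherwise the right side is not positive. Let $\zeta$ be a unit vector and put $\nu=\|Y^\top\zeta\|\ge\sigma$. Since $0\preceq YY^\top-\sigma^2I\preceq\|Y\|^2I$,

$$\|YY^\top\zeta\|\le\sigma^2+\|(YY^\top-\sigma^2I)\zeta\|\le\sigma^2+\|Y\|\sqrt{\nu^2-\sigma^2}.$$

Therefore

$$\|(Y+YY^\top Q)^\top\zeta\|\ge\nu-\tau\sqrt{\nu^2-\sigma^2}-\|Q\|\sigma^2.$$

By the Cauchy–Schwarz inequality, $\tau\sqrt{\nu^2-\sigma^2}+\sigma\sqrt{1-\tau^2}\le\nu$. The claim follows because $\sqrt{1-\tau^2}\ge1-\tau^2$. ∎
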